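# Exact posterior error and lower bounds for reinforced random tessellations

Claude

*Autonomous unpublished manuscript*

## Abstract

The reinforced tessellation prior of Trippa (2008) represents a binary regression function as a Dirichlet process mixture of colored Poisson hyperplane tessellations. We study it with fixed hyperparameters, uniformly distributed covariates and a nonconstant true regression function with values in $(0,1)$.

With one covariate and a continuously differentiable, piecewise monotone truth, the weighted $L^2$ distance between a posterior draw and the truth is asymptotic to an explicit multiple of $(\log\log n/n)^{1/3}$. The constant does not depend on the hyperparameters. In the same setting the Pólya urn Gibbs sampler proposed for the model, started from tessellations with few jumps, does not mix in polynomial time. With two or more covariates and an infinitely differentiable truth, the posterior cannot contract in $L^2$ faster than $(\log n/n)^{1/3}$.

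## 1 Introduction

Chapter 2 of Trippa (2008), see also Trippa and Muliere (2009), extends the Pólya urn to binary regression by filling the urn with black and white tessellations of the covariate space. Each subject draws a tessellation, and the response is the color found at the subject's covariate. The chapter derives the correlation function of the prior, gives a Gibbs sampler, and uses posterior draws to compare disease risks across a region. It contains no asymptotic theory. We ask how close those draws can come to a smooth regression function, and how long the sampler needs to produce them.

Several related priors have been analyzed. Coram and Lalley (2006) prove consistency for a prior on step functions of one variable. Ghosal and van der Vaart (2007) obtain the upper bound $(\log n/n)^{1/3}$ for a monotone regression function with a Dirichlet prior, a mixture whose atoms each have a single jump. Ročková and van der Pas (2020) obtain upper bounds for Bayesian trees and forests that are minimax up to logarithmic factors for Hölder exponents at most one. O'Reilly and Tran (2021) give rates for non-Bayesian forests of Poisson hyperplane tessellations with tuned intensity. Castillo (2008) derives lower bounds on posterior rates from small ball probabilities, and observes that the available techniques locate the posterior only up to constants. We know of no earlier rate, upper or lower, for the reinforced tessellation prior.

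With one covariate we determine both the rate and the constant for continuously differentiable, piecewise monotone truths. The rate is faster than $(\log n/n)^{1/3}$ because a tessellation can be reused for many small steps, like a digit of a counter. The posterior favors tessellations with so many jumps that the Gibbs sampler is unlikely to generate one in polynomial time. In higher dimensions the gain disappears at smooth truths, because many hyperplanes must be aligned or packed into a few tessellations.

Section 2 fixes the notation. Sections 3, 4 and 5 state the results for one covariate, for the sampler and for several covariates. Section 6 discusses their limits. All proofs are collected in the Appendix.

## 2 The reinforced tessellation prior

Fix $M>0$, $\lambda>0$ and $p\in(0,1)$. Take a stationary isotropic Poisson hyperplane tessellation of intensity $\lambda$, and color its cells independently, with color 1 having probability $p$ and color 0 probability $1-p$. We regard the result as a function $T:[0,1]^d\to\{0,1\}$. The number $N$ of its hyperplanes that meet the cube is Poisson, with a mean that we call $\mu$.

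By the representation of Sethuraman (1994), the regression function is
$$f=\sum_{j\ge1}w_jT_j,\qquad w_j=\xi_j\prod_{i<j}(1-\xi_i).$$
The *atoms* $T_j$ are independent copies of $T$, with hyperplane counts $N_j$. The $\xi_j$ are independent Beta$(1,M)$ variables, independent of the atoms. We write $\Pi$ for the joint law of the weights and atoms.

The observations $(X_i,Y_i)$, $i\le n$, are independent, with $X_i$ uniform on $[0,1]^d$ and $P_0(Y_i=1\mid X_i)=f_0(X_i)$. Put
$$\Lambda(g)=\prod_{i\le n}\Big(\frac{g(X_i)}{f_0(X_i)}\Big)^{Y_i}\Big(\frac{1-g(X_i)}{1-f_0(X_i)}\Big)^{1-Y_i},\qquad Z_n=\int\Lambda(f)\,d\Pi .$$
The posterior is $d\Pi_n=\Lambda(f)\,d\Pi/Z_n$. We say that $R_n\to a$ *in posterior probability* if $\Pi_n(|R_n-a|>\eta)\to0$ in $P_0$-probability for every $\eta>0$.

## 3 One covariate

This section and the next use the following assumption.

**(A)** $d=1$. The function $f_0:[0,1]\to(0,1)$ is continuously differentiable and not constant, and $[0,1]$ splits into finitely many intervals on each of which $f_0$ is monotone.

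Logistic and probit curves with nonzero slope satisfy (A). Define
$$v=f_0(1-f_0),\qquad \|h\|_0^2=\int_0^1\frac{h^2}{v},\qquad I=\int_0^1\Big(\frac{f_0'^2}{v}\Big)^{1/3}.$$

**Theorem 1. Exact posterior error.** *Under (A), for all fixed $M,\lambda,p$,*
$$\Big(\frac{n}{\log\log n}\Big)^{2/3}\|f-f_0\|_0^2\longrightarrow \frac{I}{3^{1/3}}\quad\text{in posterior probability},$$
*and*
$$\frac{\log Z_n}{n^{1/3}(\log\log n)^{2/3}}\longrightarrow-\Big(\frac98\Big)^{1/3}I\quad\text{in }P_0\text{-probability}.$$

(See Appendix A.3.)

Thus neither further smoothness nor a different fixed choice of hyperparameters improves the leading term. To explain the constant, set
$$\ell=\log\log n,\qquad m=I\Big(\frac{n}{24\ell}\Big)^{1/3},\qquad r=m\ell=\frac{nI^3}{24m^2}.\tag{1}$$
The best staircase with $ym$ steps loses about $r/y^2$ in log likelihood. The jumps of an atom alternate in direction, so $ym$ steps in the direction of $f_0$ require about $2ym$ jumps. Each jump costs about $\ell$ in log prior probability. The total cost $(y^{-2}+2y)r$ is smallest at $y=1$.

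Attaining this cost requires hiding the jumps that go in the wrong direction at negligible expense. The next result shows that this is possible.

**Proposition 1. A counter made of tessellations.** *Assume (A) and let $\eta>0$. There are events $\mathcal B_n$ with $\Pi(\mathcal B_n)\ge e^{-(2+o(1))r}$ on which, uniformly,*
$$\|f-f_0\|_\infty\to0,\qquad \|f-f_0\|_0^2\le(1+\eta+o(1))\,2r/n .$$

(See Appendix A.2.)

## 4 The Gibbs sampler

The sampler in Section 2.3.1 of Trippa (2008) acts on the latent tessellations $t_1,\dots,t_n$ drawn by the subjects. An update replaces one $t_i$ by a copy of another latent tessellation or by a fresh one. A fresh tessellation is drawn from the base measure, with the cell containing $X_i$ given the color $Y_i$. By a *jump* we mean a change of color in $[0,1]$.

**Theorem 2. Superpolynomial mixing time.** *Assume (A) and fix $a>0$.*

1. *The posterior probability that some $t_i$ has more than $a\log n/\log\log n$ jumps tends to 1 in $P_0$-probability.*
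2. *Start the sampler from any state in which each tessellation has at most $a\log n/\log\log n$ jumps. After any given number of updates not exceeding $n^a$, the total variation distance between its law and the posterior of $(t_1,\dots,t_n)$ tends to 1 in $P_0$-probability.*

(See Appendix A.4.)

Constant tessellations satisfy the starting condition. When $a>1$, so do $n$ fresh draws, with probability tending to one. The practical slowness of samplers that never modify an occupied atom is well known (Neal (2000)). Theorem 2 proves a superpolynomial bound for typical data from a one-dimensional logistic regression.

## 5 Several covariates

**Theorem 3. The full logarithm returns.** *Let $d\ge2$, and let $f_0:[0,1]^d\to(0,1)$ be nonconstant and the restriction of a $C^\infty$ function on $\mathbb R^d$. For all fixed $M,\lambda,p$ there are $c,C>0$ such that, for all small $\varepsilon$,*
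$$\frac c\varepsilon\log\frac1\varepsilon\ \le\ -\log\Pi(\|f-f_0\|_2\le\varepsilon)\ \le\ \frac C\varepsilon\log\frac1\varepsilon.\tag{2}$$
*Moreover, for some $c'>0$,*
$$\Pi_n\big(\|f-f_0\|_2\le c'(\log n/n)^{1/3}\big)\to0\quad\text{in }P_0\text{-probability}.$$

(See Appendix A.5.)

Counting hyperplanes does not prove the first inequality in (2), since their number alone costs only an iterated logarithm per hyperplane. The additional cost comes from their positions.

## 6 Final remarks

Theorem 1 is two-sided. For $d\ge2$ the order of the prior mass is exact, but we have not proved a matching upper bound for the posterior.

The lower bounds on the error concern posterior draws, from which credible bands are built. They do not exclude a better rate for the predictive function $\hat f_n=\int f\,d\Pi_n$. Likewise, Theorem 2 concerns convergence to the posterior and does not say that the sampler's point estimates are poor. Whether moves that add and delete single cut points give polynomial mixing remains open.

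## Appendix

Constants $c,C$ may depend on $f_0$, $d$, the hyperparameters and auxiliary fixed numbers. They never depend on $n$ or $\varepsilon$. Inequalities are asserted for large $n$ or small $\varepsilon$. We write $E$ for prior expectation and $E_0$ for expectation under $P_0$.

### A.1 Four standard facts

**(F1)** For $\delta\le1/2$, let $K_\delta$ be the first $k$ with $\sum_{j>k}w_j\le\delta$. The variables $-\log(1-\xi_j)$ are exponential, so $K_\delta-1$ is Poisson with mean $M\log(1/\delta)$ (Muliere and Tardella (1998)). If $\zeta(T)\ge1$ has mean $\varphi$, then
$$E\prod_{j\le K_\delta}\zeta(T_j)=E\varphi^{K_\delta}\le\exp\{C\varphi\log(1/\delta)\}.$$

**(F2)** For every probability vector $(\omega_1,\dots,\omega_k)$ and $\delta\le1/2$,
$$\Pi\Big(\sum_{j\le k}|w_j-\omega_j|\le\delta\Big)\ge(\delta/k)^{Ck}.$$
To see this, write $\omega_j=u_j\prod_{i<j}(1-u_i)$ with $u_j\in[0,1]$, and require $|\xi_j-u_j|\le\delta/k^2$ for all $j\le k$. The Beta$(1,M)$ law gives mass at least $cx^{M\vee1}$ to every subinterval of length $x$. On the displayed event, $\|f-\sum_{j\le k}\omega_jT_j\|_\infty\le2\delta$.

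**(F3)** Let $\mathrm{KL}(f)=\int \mathrm{kl}(f_0(x),f(x))\,dx$, where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. Suppose that on $\mathcal B_n$ the values of $f$ lie in a fixed compact subset of $(0,1)$ and $\mathrm{KL}(f)\le\kappa_n$, with $n\kappa_n\to\infty$. Then
$$\log Z_n\ge\log\Pi(\mathcal B_n)-(1+o_P(1))\,n\kappa_n .$$
Indeed, Jensen's inequality bounds $\log(Z_n/\Pi(\mathcal B_n))$ below by $\int\log\Lambda(f)\,d\Pi(\cdot\mid\mathcal B_n)$. This variable has mean at least $-n\kappa_n$ and variance $O(n\kappa_n)$. The argument is that of Ghosal, Ghosh and van der Vaart (2000).

**(F4)** For any event $A$ of the prior space, $E_0\int_A\Lambda(f)\,d\Pi=\Pi(A)$. Hence $\Pi_n(A_n)\to0$ in probability if $P_0(Z_n\ge e^{-a_n})\to1$ and $e^{a_n}\Pi(A_n)\to0$. This is the principle used by Castillo (2008).

### A.2 Proof of Proposition 1

**The staircase.** We allocate the steps as in high-resolution quantization (Panter and Dite (1951)). Let $\kappa=I(|f_0'|v)^{1/3}$. With $0/0=0$,
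$$\int|f_0'|/\kappa=1,\qquad\int\kappa^2/v=I^3 .$$
Choose a step function $\bar\kappa>\kappa$, independent of $n$ and uniformly close to $\kappa$. Let it equal $\kappa_b$ on $[x_{b-1},x_b)$, where $f_0$ is monotone with direction $\varsigma_b=\pm1$. There are finitely many indices $b$.

Put $h_b=\kappa_b/m$ and
$$k_b(x)=\big\lfloor|f_0(x)-f_0(x_{b-1})|/h_b\big\rfloor\quad\text{on }[x_{b-1},x_b],$$
extended by constants on both sides. The jumps of $k_b$ have size one, and lie at distance at least $c/m$ from each other and from $x_{b-1}$. Since $\int|f_0'|/\bar\kappa\le1$, the functions $k_b$ have at most $m$ jumps altogether.

Define $s^*=f_0(x_{b-1})+\varsigma_bh_b(k_b+\frac12)$ on $[x_{b-1},x_b)$. On this interval $m^2(s^*-f_0)^2=\kappa_b^2(\phi_m-\frac12)^2$, where $\phi_m$ is the fractional part of $m|f_0-f_0(x_{b-1})|/\kappa_b$. On $\{f_0'\ne0\}$, change variables to $f_0(x)$ and average the periodic factor, whose mean is $1/12$. This gives
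$$\limsup m^2\|s^*-f_0\|_0^2\le\int_{f_0'\ne0}\frac{\bar\kappa^2}{12v}+\int_{f_0'=0}\frac{\bar\kappa^2}{4v}\le(1+\eta)\frac{I^3}{12},\tag{3}$$
provided $\bar\kappa$ is close enough to $\kappa$.

**The digits.** Put $A=\lceil\ell\rceil$, $B=\lceil\log n\rceil$ and $R=\lceil m/\log n\rceil$. Expand
$$k_b=\alpha_b+A\beta_b+AB\gamma_b,\qquad0\le\alpha_b<A,\quad0\le\beta_b<B,$$
in integers. For each $b$ reserve one group of $2R$ atoms of target weight $h_b$ and one group of $2R$ atoms of target weight $Ah_b$. The total target weight of all groups is $\varrho=O(\ell/\log n)$. What remains to be represented is
$$g^*=s^*-\sum_b\big[h_b(R+\varsigma_b\alpha_b)+Ah_b(R+\varsigma_b\beta_b)\big].$$

On $[x_{b-1},x_b)$ this function is a constant plus $\varsigma_bh_bAB\gamma_b$, and is therefore monotone. In all it has $O(m/(AB))$ jumps, each of size $O(AB/m)$. It converges uniformly to $f_0$, so $0<g^*<1-\varrho$. The identity
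$$g^*=\int_0^{1-\varrho}1\{g^*>t\}\,dt$$
expresses it as a combination of $O(m/(AB))$ indicator functions, with nonnegative weights summing to $1-\varrho$. Each indicator has a bounded number of jumps. Reserve one atom for each.

In total $O(m/\log n)$ atoms have been reserved. By (F2) with $\delta=1/n$, their weights match the targets with probability $e^{-O(m)}$.

**The coarse atoms.** Divide $[0,1]$ into intervals of length $n^{-2}$. Require each atom reserved for an indicator to agree with it outside those intervals whose closure contains a jump of the indicator. It suffices to have one Poisson point in each such interval, none elsewhere, and suitable colors. This has probability at least $n^{-C}$ per atom, hence $e^{-O(m)}$ in total.

On each small interval the weighted error is at most the variation of $g^*$ on its closure. The error is therefore $O(AB/m)$, and it vanishes outside a set of length $O(m/n^2)$.

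**The groups.** As $x$ increases, the number $i$ of atoms in a group that have color 1 at $x$ is a birth and death chain. Its rates are $\mu p(2R-i)$ upward and $\mu(1-p)i$ downward. It starts at $R$ with probability at least $e^{-CR}$. When $|i-R|\le B$, both rates are at least $cR$, and their sum is at most $2\mu R$.

Prescribe $J$ transitions that keep the chain in this range, one in each of $J$ disjoint windows of length $\Delta$. The probability of starting at $R$ and making exactly these transitions is at least
$$e^{-CR}(cR\Delta)^J.\tag{4}$$

We make the first group for $b$ follow $R+\varsigma_b\alpha_b$. A jump of $\alpha_b$ at $x$ has size $1$ or $-(A-1)$. Realize it by unit transitions in windows of length $1/(mA^4)$ inside $[x-1/(mA^3),x]$. Each $\alpha_b$ is nonnegative and starts at 0, so its downward variation is at most its upward variation. These groups therefore make at most $2m$ transitions altogether. By (4) the probability is at least
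$$\exp\{-2m(\ell+O(\log\ell))\}.$$
The weighted error is $O(A/m)$ and vanishes outside a set of length at most $A^{-3}$.

In the same way, make the second group follow $R+\varsigma_b\beta_b$, using windows of length $1/(m(AB)^4)$ inside $[x-1/(m(AB)^3),x]$. There are at most $2m/A$ transitions, each contributing a factor $e^{-O(\ell)}$ to (4). The probability is $e^{-O(m)}$. The weighted error is $O(AB/m)$ and vanishes outside a set of length at most $(AB)^{-3}$.

All these requirements are independent, so their intersection $\mathcal B_n$ has probability at least $e^{-(2+o(1))r}$. On it, $\|f-s^*\|_\infty\to0$ and $\|f-s^*\|_0=o(1/m)$. Equations (3) and (1) finish the proof. □

On $\mathcal B_n$ we have $\mathrm{KL}(f)=(\frac12+o(1))\|f-f_0\|_0^2$. Since $\eta$ is arbitrary, (F3) gives
$$\log Z_n\ge-3r-o_P(r).\tag{5}$$

### A.3 Proof of Theorem 1

Fix $\nu$ intervals of monotonicity of $f_0$ and a direction for each. Let $G=\lceil m/\sqrt\ell\,\rceil$. Choose a grid $\Gamma$ that contains the endpoints of these intervals and has spacings between $1/(2G)$ and $1/G$.

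A finite set $\sigma\supset\Gamma$ divides $[0,1]$ into half-open *cells*, and step functions are taken right-continuous. Call $g$ *contrary on $\sigma$* if on each cell it is weakly monotone in the direction opposite to that of $f_0$.

**Lemma 1.** *Uniformly in $\sigma\supset\Gamma$ and in $g$ contrary on $\sigma$,*
$$\|g-f_0\|_0^2\ge\frac{I^3-o(1)}{12|\sigma|^2}.$$

*Proof.* Under the uniform law on a cell $J$, the functions $g$ and $f_0$ have nonpositive covariance. Hence
$$\int_J(g-f_0)^2\ge|J|\operatorname{Var}_Jf_0\ge\frac{|J|^3}{12}\min_Jf_0'^2 .$$
Put $a_J=\min_Jf_0'^2/\max_Jv$. Hölder's inequality gives $\sum a_J|J|^3\ge(\sum a_J^{1/3}|J|)^3/|\sigma|^2$. The last sum tends to $I$ uniformly, because the mesh is at most $1/G$. □

For a finite set $\tau\supset\Gamma$, define
$$H(\tau)=\sum_J\log_+\frac1{m|J|},\qquad Q(\tau)=\sum_{J:\,n_J>0}\frac1{n_J}\Big(\sum_{X_i\in J}e_i\Big)^2 .$$
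Here $J$ ranges over the cells of $\tau$, $n_J$ counts the covariates in $J$, and $e_i=Y_i-f_0(X_i)$.

Let $s_\sigma$ be the step function whose value on each cell of $\sigma$ is the average of $f_0(X_i)$ over the covariates in that cell. On an empty cell use the value of $f_0$ at the midpoint.

**Lemma 2.** *The following hold under $P_0$.*

(a) $\sup_{\sigma\supset\Gamma}\big|\log\Lambda(s_\sigma)+\frac n2\|s_\sigma-f_0\|_0^2\big|=o_P(r)$.

(b) *For an absolute constant $C_0$, with probability tending to one every interval $J$ with $|J|\ge C_0\log n/n$ satisfies $n_J\ge n|J|/2$.*

(c) *Uniformly over $\tau\supset\Gamma$ with $|\tau|\le5m$, we have $Q(\tau)\le CH(\tau)+O_P(m)$.*

*Proof.* (a) Write $s=s_\sigma$ and $h=\operatorname{logit}s-\operatorname{logit}f_0$. Then
$$\log\Lambda(s)=\sum_ie_ih(X_i)-\sum_i\mathrm{kl}(f_0(X_i),s(X_i)).$$
On each cell of $\Gamma$, both $s$ and $f_0$ are monotone, with values in a common interval of length $O(1/G)$. So $h$ has supremum and variation $O(1/G)$ there.

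Order the observations by covariate. Summation by parts bounds the first sum by $C/G$ times the sum, over cells of $\Gamma$, of the largest absolute partial sum of the $e_i$ within the cell. This bound does not depend on $\sigma$. By the inequalities of Doob and Cauchy–Schwarz, its mean is $O(\sqrt{n/G})=O(m\ell^{3/4})=o(r)$.

Next, $\mathrm{kl}(f_0,s)=(s-f_0)^2/(2v)+O(G^{-3})$, and $(s-f_0)^2/v$ has total variation $O(1/G)$. The empirical distribution function of the covariates is within $O_P(n^{-1/2})$ of the uniform one. The second sum therefore differs from $\frac n2\|s-f_0\|_0^2$ by $O(n/G^3)+O_P(\sqrt n/G)=o_P(r)$.

(b) Divide $[0,1]$ into equal bins whose length is about a large constant times $\log n/n$. By Chernoff's bound, with probability tending to one every bin holds at least three quarters of its expected count. If $C_0$ is large, whole bins cover at least two thirds of each interval in question.

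(c) We use a scale-dependent threshold, as in multiscale testing (Dümbgen and Spokoiny (2001)). Condition on the ordered covariates. For $1\le2^j\le n$, consider the nonempty index blocks
$$(b2^{j+1},(b+2)2^{j+1}]\cap[1,n],\qquad b=0,1,\dots$$
There are at most $2n/2^j$ of them. Let $R_{jb}$ be $2^{-j}$ times the largest squared sum of consecutive $e_i$ in the block. Hoeffding's maximal inequality gives $P_0(R_{jb}>u)\le2e^{-u/8}$. With $a_j=16\log_+(n/(m2^j))$, it follows that
$$E_0\sum_{j,b}(R_{jb}-a_j)_+\le C\sum_j\frac n{2^j}\min\Big\{1,\Big(\frac{m2^j}n\Big)^2\Big\}\le Cm .$$

For a nonempty cell $J$, define $j(J)$ by $2^{j(J)}\le n_J<2^{j(J)+1}$. Its indices lie in one block of that scale, and a block contains at most four such cells. Thus
$$Q(\tau)\le\sum_Ja_{j(J)}+O_P(m).$$
On the event in (b), either $|J|\le2n_J/n$ or $|J|<C_0\log n/n$. In the second case $\log_+(1/(m|J|))\ge\frac12\log n$. In both cases $a_{j(J)}\le32\log_+(1/(m|J|))+C$. Summing over the at most $5m$ cells proves (c). □

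From now on let $K=K_{1/n}$ and $S=\sum_{j\le K}N_j$. Let $\tau$ consist of $\Gamma$ and the Poisson points of the first $K$ atoms. Let $\sigma\subset\tau$ consist of $\Gamma$ and the points where one of these atoms jumps in the direction of $f_0$. Write $H=H(\tau)$. Since the jumps of an atom alternate in direction,
$$2|\sigma|\le S+\nu K+2|\Gamma|.\tag{6}$$

**Lemma 3.** *We have*
$$\Pi(S>4m)\le e^{-4r+o(r)},\qquad E\big[e^{2|\sigma|\ell+H/2};\,S\le4m\big]\le e^{o(r)}.$$

*Proof.* Let $z=\log n/(4\mu)$, so that $\log z=\ell+O(1)$ and $Ez^N\le n^{1/4}$. By (F1),
$$Ez^{S+\nu K}\le\exp\{Cz^\nu n^{1/4}\log n\}=e^{o(m)}.\tag{7}$$
Markov's inequality gives the first claim.

Given the weights and the counts, the $S$ points are independent and uniform. Suppose $S\le4m$, so that $|\tau|\le5m$, and insert the points into $\Gamma$ one at a time. Initially $H(\Gamma)=0$. A point at distance $u$ from the existing points raises $H$ by at most $\log2+\log_+(1/(mu))$. Conditionally on the earlier points, the mean of $1\vee(mu)^{-1/2}$ is at most
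$$1+10m\int_0^{1/m}(mu)^{-1/2}\,du=21 .$$
So the mean of $e^{H/2}$, given the weights and counts, is at most $C^{4m}$.

By (6) and $|\Gamma|\ell=o(r)$, we have $e^{2|\sigma|\ell}\le e^{o(r)}z^{S+\nu K}$ on $\{S\le4m\}$. The right side depends only on the weights and counts. Now apply (7). □

By (5), Lemma 3 and (F4), $\Pi_n(S>4m)\to0$. We work on $\{S\le4m\}$ and prove the theorem in three steps.

**Step 1: comparison with a staircase.** Put
$$g=\sum_{j\le K}w_jT_j,\qquad\tilde f=\frac{ng+1}{n+1}.$$
Since $g\le f\le g+1/n$, we have $|f-\tilde f|\le2/n$ and $\Lambda(f)\le(1+1/n)^n\Lambda(\tilde f)\le e\Lambda(\tilde f)$. The function $\tilde f$ is constant on the cells of $\tau$ and contrary on $\sigma$.

Write $s=s_\sigma$, $u=\tilde f-s$ and $U=\Lambda(\tilde f)/\Lambda(s)$. On a cell of $\sigma$, the numbers $(f_0-s)(X_i)$ sum to zero and are ordered oppositely to the numbers $u(X_i)$. Chebyshev's sum inequality gives
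$$\sum_i\frac{u(f_0-s)}{s(1-s)}(X_i)\le0.\tag{8}$$
Consequently
$$E_0[U\mid X_1,\dots,X_n]=\prod_i\Big(1+\frac{u(f_0-s)}{s(1-s)}(X_i)\Big)\le1.\tag{9}$$
This is a form of the inequality for Kullback–Leibler projections in Li (1999).

**Step 2: the number of steps.** Set $y=|\sigma|/m$ and $D=n\|s-f_0\|_0^2/(2r)$. Lemma 1 gives $D\ge(1-o(1))y^{-2}$. Define
$$\Psi=(D+2y-3)r+H/2+\log_+(1/U).$$
By Lemma 2(a), uniformly over the prior space,
$$\Lambda(f)e^\Psi\le e^{-3r+o_P(r)}(1+U)\,e^{2|\sigma|\ell+H/2}.$$
Integrate, and use (9), Lemma 3 and Markov's inequality, to obtain
$$\int_{S\le4m}\Lambda(f)e^\Psi\,d\Pi\le e^{-3r+o_P(r)}.\tag{10}$$
Together with (5), this shows that $\Pi_n(\Psi>\eta r)\to0$ for every $\eta>0$.

The function $y^{-2}+2y-3$ is nonnegative, vanishes only at $y=1$, and diverges at $0$ and $\infty$. Therefore, in posterior probability,
$$y\to1,\qquad D\to1,\qquad H/r\to0,\qquad r^{-1}\log_+(1/U)\to0.\tag{11}$$
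Also $\Psi\ge-o(r)$ everywhere, so (10) gives $Z_n\Pi_n(S\le4m)\le e^{-3r+o_P(r)}$. With (5), $\log Z_n=-3r+o_P(r)$. By (1), this is the second assertion of the theorem.

**Step 3: the remainder.** In this step $o(\cdot)$ is meant in posterior probability. Let $a^2=\sum_iu(X_i)^2$. The Bernoulli log likelihood has second derivative at most $-1$ in the success probability, and $u/(s(1-s))$ is constant on the cells of $\tau$. Using (8) and Cauchy–Schwarz,
$$\log U\le\sum_i\frac{u(X_i)\,(Y_i-s(X_i))}{s(X_i)(1-s(X_i))}-\frac{a^2}2\le Ca\sqrt{Q(\tau)}-\frac{a^2}2 .$$
By Lemma 2(c) and (11), $Q(\tau)=o(r)$ and $\log U\ge-o(r)$. Hence $a^2=o(r)$ and $\log U=o(r)$.

At most $2H/\log n$ cells of $\tau$ are shorter than $C_0\log n/n$. Use $|u|\le1$ on these cells and Lemma 2(b) on the others. This gives
$$\int u^2\le\frac{2C_0H}n+\frac{2a^2}n=o(r/n).$$
Since $D\to1$, we conclude that
$$\|f-f_0\|_0^2=(1+o(1))\frac{2r}n=(1+o(1))\frac I{3^{1/3}}\Big(\frac\ell n\Big)^{2/3}.\qquad\square$$

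The proof also shows that, for every $\eta>0$,
$$\Pi_n\big(\Lambda(f)>e^{-(1-\eta)r}\big)\to0.\tag{12}$$

### A.4 Proof of Theorem 2

Let $k=\lfloor a\log n/\ell\rfloor$, and let $N_j^*\le N_j$ be the number of jumps of $T_j$. Let $W$ be the total weight of the atoms with $N_j^*>k$. We first show that $\Pi_n(W\le n^{-1/2})\to0$.

Define $g'$ and $\sigma'$ as $g$ and $\sigma$ were defined, using only the atoms with $j\le K$ and $N_j^*\le k$. If $W\le n^{-1/2}$, then $\|f-g'\|_\infty\le2n^{-1/2}=o(\sqrt{r/n})$. The function $g'$ is contrary on $\sigma'$. By Theorem 1 and Lemma 1, for each $\eta>0$ the event $W\le n^{-1/2}$ implies $|\sigma'|\ge(1-\eta)m$, outside a set of vanishing posterior probability.

Take $\theta=1/(5a)$ and $z=(\log n)^{1+\theta}$. Since $\Pi(N_1^*=i)\le\Pi(N_1\ge i)\le\mu^i/i!$ and $\mu z\ge k$,
$$Ez^{N_1^*1\{N_1^*\le k\}}\le1+\sum_{i\le k}\frac{(\mu z)^i}{i!}\le1+\Big(\frac{e\mu z}k\Big)^k=n^{1/5+o(1)} .$$
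The analogue of (6) and (F1) give $Ez^{2|\sigma'|}\le e^{o(r)}$. Therefore
$$\Pi\big(|\sigma'|\ge(1-\eta)m\big)\le e^{-2(1-\eta)(1+\theta)r+o(r)} .$$
By (5) and (12), the posterior probability of this event is at most
$$o_P(1)+\exp\big\{[\,3-(1-\eta)-2(1-\eta)(1+\theta)\,]r+o_P(r)\big\}.$$
For small $\eta$ the bracket is negative. This proves the claim about $W$.

Now add to the prior space the labels of the atoms drawn by the subjects. The likelihood of $Y_i$ becomes $1\{t_i(X_i)=Y_i\}$. The likelihood ratio still has $P_0$-mean one and integrates to $Z_n$, so (F4) still applies. Consider the event that $W>n^{-1/2}$ but no $t_i$ has more than $k$ jumps. Its prior probability is at most $e^{-\sqrt n}$. Since $r=o(\sqrt n)$, its posterior probability vanishes. This proves part 1.

For part 2, put $k'=\lfloor(a+1)\log n/\ell\rfloor$. A fresh tessellation has more than $k'$ jumps with probability at most $(e\mu/k')^{k'}=n^{-a-1+o(1)}$. Copying creates no new tessellation. So after at most $n^a$ updates, the state contains a tessellation with more than $k'$ jumps with probability $o(1)$. By part 1, applied with $a+1$, the same event has posterior probability tending to one. □

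### A.5 Proof of Theorem 3

Write $L=\log(1/\varepsilon)$. We prove the two inequalities in (2) and then the statement about the posterior.

#### A) A lower bound on the prior mass

Choose $a>0$ with $2a\le f_0\le1-2a$. Extend $f_0$ to a smooth periodic function and expand it in a Fourier series. It becomes a constant plus $\sum_{k\ge1}\phi_k$, where $\phi_k$ depends on one linear form, has Lipschitz constant $L_k$, and $\sum k^2L_k<\infty$.

Divide the cube into a fixed number of equal subcubes of diameter $\Delta$, with $\Delta\sum L_k\le a/2$. On each subcube approximate $\phi_k$ by a function of the same linear form that jumps whenever $\phi_k$ has moved by $\varepsilon/k^2$ from the last level. It has at most $\Delta k^2L_k/\varepsilon$ jumps.

Sum over $k$, and write each downward jump using the complementary half-space. On the subcube, $f_0$ is then within $2\varepsilon$ of a constant plus a positive combination of $O(1/\varepsilon)$ half-space indicators of total weight at most $a/2$. This is a convex combination of those indicators and the constants 0 and 1, in which each constant has weight at least $a$.

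For each subcube lay these weights end to end along $[0,1]$, beginning with a piece of length $a$ for each of the two constants. Take the common refinement over the subcubes. We obtain a convex combination of $O(1/\varepsilon)$ binary functions that is within $2\varepsilon$ of $f_0$ on the whole cube. Two of them are the constants, with weight $a$ each. Every one is a coloring of an arrangement of boundedly many hyperplanes: the walls of the subcubes, and at most one more per subcube.

An atom lies within $L^1$ distance $\varepsilon^2$ of such a coloring with probability at least $\varepsilon^C$. Indeed, in a fixed ball containing the cube in its interior, require exactly the prescribed number of hyperplanes, each within $c\varepsilon^2$ of its target, and prescribe the boundedly many colors. Require the two constant atoms to be matched exactly. With (F2),
$$\Pi\big(\|f-f_0\|_2\le C\varepsilon,\ a/2\le f\le1-a/2\big)\ge e^{-CL/\varepsilon}.\tag{13}$$
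Rescaling $\varepsilon$ gives the second inequality in (2).

#### B) An upper bound on the prior mass

**Reduction to the plane.** After permuting and reflecting coordinates, $\partial_1f_0$ is bounded below by a positive constant on a box $\Omega\times\Omega'$, where $\Omega$ is a square in the first two coordinates. If $\|f-f_0\|_2\le\varepsilon$, then at least half of the slices $\Omega\times\{x'\}$ have $L^2$ error at most $C\varepsilon$. By Markov's inequality it suffices to bound the probability of this for one slice, uniformly in $x'$.

The trace of an atom on a plane is an independently colored isotropic Poisson line tessellation. After rescaling, we may thus assume that the domain is $\Omega=[-1,2]^2$ and that $\partial_1f_0\ge c_0>0$ there. Norms and line counts now refer to $\Omega$.

**Three kinds of atoms.** Let $K=K_\varepsilon$. Among the first $K$ atoms, call $T_j$

- *complex* if $N_j>\varepsilon^{-0.01}$;
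- *light* if it is not complex and $w_j<\varepsilon^{1.01}$;
- *regular* otherwise.

Let $S$ count the lines of the first $K$ atoms, and $S_c$ those of the complex atoms. For $z=\varepsilon^{-0.005}$,
$$Ez^{N1\{N>\varepsilon^{-0.01}\}}\le1+\sum_{i>\varepsilon^{-0.01}}(e\mu z/i)^i\le2 .$$
Apply (F1) to $e^S$ and to $z^{S_c}$. For each fixed $c_1>0$, outside an event of probability at most $e^{-cL/\varepsilon}$,
$$S\le L/\varepsilon,\qquad S_c\le c_1/\varepsilon.\tag{14}$$

Let $F=\sum w_jT_j$, summed over the regular atoms. Let $\mathcal L$ be the total length within $[0,1]^2$ of the edges across which a regular atom changes color. We claim that, for a suitable $c_1$, (14) and $\|f-f_0\|_2\le\varepsilon$ imply
$$\mathcal L\ge c_2/\varepsilon,\qquad c_2=c_0/40.\tag{15}$$

Consider horizontal segments of length $h=20\varepsilon/c_0$ in the unit square. Their left endpoints fill area at least $0.9$, and $f_0$ rises by at least $20\varepsilon$ along each. The segments that meet edges of total length $l$ have left endpoints in a set of area at most $hl$. Discard three sets of segments, each of area at most $1/8$.

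1. Those with $|f-f_0|>4\varepsilon$ at an endpoint. The area bound is Chebyshev's inequality.
2. Those meeting a line of a complex atom. Their area is at most $\sqrt2\,hc_1/\varepsilon$, and we fix $c_1$ to make this at most $1/8$.
3. Those along which the weighted sum of the light atoms changes by more than $\varepsilon$. The integral of the absolute change is at most $\sqrt2\,hS\varepsilon^{1.01}=o(\varepsilon)$.

Along each remaining segment $f$ rises by at least $12\varepsilon$. The light atoms and the atoms beyond $K$ account for at most $2\varepsilon$ of this, so $F$ must change. These segments fill area at least $1/2$. Hence $h\mathcal L\ge1/2$, which is (15).

**Symmetrization.** Condition on the weights, the counts and all atoms that are not regular, and suppose that (14) holds. Let $F'$ be a conditionally independent copy of $F$. The square of the conditional probability of $\{\|f-f_0\|_2\le\varepsilon\}$ is at most the conditional probability of
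$$\{\mathcal L\ge c_2/\varepsilon,\ \|F-F'\|_2\le2\varepsilon\}.\tag{16}$$
The functions $F$ and $F'$ involve at most $2L/\varepsilon$ lines, which are independent and identically distributed. List them atom by atom. The direction of each line has bounded density, and so has its offset given the direction.

**Plates.** Put
$$\rho=\varepsilon^{0.8},\qquad t=\varepsilon^{0.95},\qquad\delta=\varepsilon^{0.12}.$$
Cover each line by consecutive rectangles of length $\rho$ and width $t$ centered on it, using a rule that depends only on that line. Call the rectangles that meet $[0,1]^2$ *plates*. They lie inside $\Omega$. A plate is *spoiled* if either

- (i) another line, at an angle of at most $\delta$ with its axis, passes within distance $t$ of it; or
- (ii) it contains a crossing of two lines that belong to the same atom.

Let $A_i^-$ count the plates of line $i$ that are spoiled using only earlier lines. Define $A_i^+$ in the same way with later lines. Any other spoiled plate of line $i$ contains a crossing within its own atom, and there are at most $2\varepsilon^{-0.02}$ such plates.

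Condition on the lines before $i$, and fix one of them. Given that line $i$ makes an angle $\theta$ with it, line $i$ comes within $2t$ of it in $\Omega$ with probability $O(\theta+t)$. It then does so along a length $O(t/(\theta+t))$. The expected number of plates spoiled through (i) by this fixed line is therefore at most
$$C\int_0^\delta(\theta+t)\Big(1+\frac t{\rho(\theta+t)}\Big)d\theta\le C\delta^2 .$$
There are at most $2L\varepsilon^{-1.01}$ earlier crossings of the kind in (ii). Each lies in a plate of line $i$ with probability $O(t)$, and in at most two plates.

So the conditional mean of $A_i^-$ is at most $CL\varepsilon^{-0.76}$. By Markov's inequality, $A_i^->\varepsilon^{-0.78}$ has conditional probability at most $\varepsilon^{0.01}$. The number of such $i$ is stochastically dominated by a binomial variable. It exceeds $c_2/(16\varepsilon)$ with probability at most
$$(CL\varepsilon^{0.01})^{c_2/(16\varepsilon)}\le e^{-cL/\varepsilon}.$$
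Reversing the order of the lines gives the same bound for $A_i^+$.

The plates of one line have total length at most 2. Outside the two exceptional events, the spoiled plates therefore have total length at most
$$\frac{c_2}{4\varepsilon}+O(L\varepsilon^{-0.98})\le\frac{c_2}{2\varepsilon}.\tag{17}$$
It remains to show that (17) is incompatible with (16).

**Almost orthogonal tests.** We adapt the orthogonal function method of Roth (1954). Inside an unspoiled plate, the lines of any one atom do not cross. Hence on that plate $F-F'$ is a constant plus a combination of half-plane indicators, one for each line meeting the plate, with coefficients bounded by 1. The coefficient of the axis is either zero or at least $\varepsilon^{1.01}$ in absolute value. If $\mathcal L\ge c_2/\varepsilon$ and (17) holds, the number $q$ of unspoiled plates with a nonzero axis coefficient satisfies
$$\frac{c_2}{2\varepsilon\rho}\le q\le\varepsilon^{-2}.$$

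Fix smooth functions $\chi$ and $\psi$ supported in $(-\frac12,\frac12)$, with
$$\int\chi=1,\qquad\int_0^\infty\psi=1,\qquad\int x^j\psi(x)\,dx=0\quad(0\le j<200).$$
Such a $\psi$ exists because the indicator of $(0,\frac12)$ is not a polynomial on $(-\frac12,\frac12)$. On a plate with centered coordinates $(x,y)$ along and across its axis, put $\Phi=\chi(x/\rho)\psi(y/t)$. Then
$$\int\Phi=0,\qquad\int_{y>0}\Phi=\rho t,\qquad\|\Phi\|_2^2=C\rho t .$$

Let $\Theta$ be the indicator of a half-plane, or the test function of another plate, whose boundary or axis makes an angle $\theta>\delta$ with the axis. Consider
$$y\mapsto\int\chi(x/\rho)\,\Theta(x,y)\,dx .$$
Substitute $x=x'\pm y\cot\theta$, so that varying $y$ moves parallel to the other line. The integrand then depends on $y$ only through factors $\chi$ whose arguments change at rate $O(1/(\rho\delta))$. The derivative of order 200 of the integral is therefore $O(\rho(\rho\delta)^{-200})$. Taylor's theorem and the vanishing moments give
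$$|\langle\Phi,\Theta\rangle|\le C\rho t\Big(\frac t{\rho\delta}\Big)^{200}=C\rho t\,\varepsilon^6.\tag{18}$$

Every other line meeting an unspoiled plate makes an angle greater than $\delta$ with its axis. By (18), each of the $q$ selected plates satisfies $|\langle F-F',\Phi\rangle|\ge\frac12\rho t\,\varepsilon^{1.01}$.

Let $\Sigma$ be the sum of their test functions, with signs chosen to make these inner products positive. Two unspoiled plates either have disjoint interiors or make an angle greater than $\delta$. So (18) and $q\le\varepsilon^{-2}$ give $\|\Sigma\|_2^2\le Cq\rho t$. By Cauchy–Schwarz,
$$\|F-F'\|_2^2\ge\frac{\langle F-F',\Sigma\rangle^2}{\|\Sigma\|_2^2}\ge c\,q\rho t\,\varepsilon^{2.02}\ge c\,\varepsilon^{1.97}>4\varepsilon^2 .$$
This contradicts (16). Thus (16) has conditional probability at most $2e^{-cL/\varepsilon}$. Taking the square root and adding the probability that (14) fails proves the first inequality in (2).

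#### C) The posterior

Let $\varepsilon_n=(\log n/n)^{1/3}$, so that $\varepsilon_n^{-1}\log(1/\varepsilon_n)$ is of order $n\varepsilon_n^2$. By (13) and (F3), $Z_n\ge e^{-Cn\varepsilon_n^2}$ with probability tending to one. By the first inequality in (2),
$$\Pi(\|f-f_0\|_2\le c'\varepsilon_n)\le e^{-(c/c')n\varepsilon_n^2},$$
with $c$ independent of $c'$. Choose $c'$ so that $c/c'>C$, and apply (F4). □

## Bibliography

Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2, 1281–1299.

Coram, M., Lalley, S. P. (2006) Consistency of Bayes estimators of a binary regression function. *The Annals of Statistics*, 34, 1233–1269.

Dümbgen, L., Spokoiny, V. G. (2001) Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, 29, 124–152.

Ghosal, S., Ghosh, J. K., van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *The Annals of Statistics*, 28, 500–531.

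Ghosal, S., van der Vaart, A. W. (2007) Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35, 192–223.

Li, J. Q. (1999) *Estimation of mixture models.* PhD thesis, Yale University.

Muliere, P., Tardella, L. (1998) Approximating distributions of random functionals of Ferguson–Dirichlet priors. *The Canadian Journal of Statistics*, 26, 283–297.

Neal, R. M. (2000) Markov chain sampling methods for Dirichlet process mixture models. *Journal of Computational and Graphical Statistics*, 9, 249–265.

O'Reilly, E., Tran, N. M. (2021) Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.

Panter, P. F., Dite, W. (1951) Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39, 44–48.

Ročková, V., van der Pas, S. (2020) Posterior concentration for Bayesian regression trees and forests. *The Annals of Statistics*, 48, 2108–2131.

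Roth, K. F. (1954) On irregularities of distribution. *Mathematika*, 1, 73–79.

Sethuraman, J. (1994) A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 639–650.

Trippa, L. (2008) *Some extensions of the Polya urn scheme with Bayesian applications.* Thesis, L. Bocconi University, Milan.

Trippa, L., Muliere, P. (2009) Bayesian nonparametric binary regression via random tessellations. *Statistics & Probability Letters*, 79, 2273–2280.
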